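# A sharp factor two for lasso-type active set estimators in small dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear Gaussian model with a full-rank $n\times p$ design ($n\ge p$) and known noise covariance. An active set estimator must, for every parameter, make no false selection with probability at least $1-\alpha$, and simultaneously detect all coefficients above given thresholds with probability at least $1-\eta$. For $\alpha,\eta\le 0.05$, we prove that whatever thresholds an estimator achieves, a suitably weighted lasso-type estimator of Tardivel, Servien and Concordet achieves twice these thresholds. This holds for every design and every dimension, and the constant two cannot be lowered. To prove sharpness, we study ill-conditioned random designs whose maximum likelihood estimator has $\lceil\log^4p\rceil$ Gaussian factors and idiosyncratic noise of size $p^{-a}$, $a>0$. Without any sparsity assumption, the best common threshold is asymptotically $(1+\sqrt{(1-a)_+})\sqrt{2\log p}$, whereas lasso-type estimators need $2\sqrt{2\log p}$.

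**Keywords:** Lasso, Active set estimation, Detection threshold, Family-wise error rate, Lower bound.

## 1 Introduction

We observe

$$Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Gamma),\tag{1}$$

where the $n\times p$ matrix $X$ has rank $p$ and $\Gamma$ is known and invertible. The target is the active set $\mathcal A=\{i\mid\beta_i^*\ne0\}$. Arbitrarily small coefficients cannot be told from zero, so one fixes detection thresholds $c\in(0,\infty)^p$ and asks that

$$\mathbb P(\hat{\mathcal A}\subset\mathcal A)\ge1-\alpha,\tag{2}$$

$$\mathbb P\big(\{i\mid|\beta_i^*|>c_i\}\subset\hat{\mathcal A}\big)\ge1-\eta.\tag{3}$$

We call a possibly randomised estimator *$c$-valid* if (2) and (3) hold for every $\beta^*\in\mathbb R^p$.

Tardivel, Servien and Concordet (preprint), hereafter TSC, obtain these guarantees without the irrepresentable condition. They multiply the model by a matrix that orthogonalises $X$ (see also Jia and Rohe, 2015) and run the lasso with an explicit tuning parameter. They then choose the matrix that minimises a norm of their thresholds. This optimisation, like the later one over confidence boxes (Tardivel et al., 2021), takes place within one family of estimators. It leaves open how much a different kind of estimator could gain from the correlations of the design.

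Earlier optimality results restrict either the procedure or the dependence. Lehmann et al. (2005) treat monotone procedures. Meinshausen et al. (2011) study the Westfall–Young method under block dependence and sparsity. Rosset et al. (2022) characterise optimal procedures through infinite-dimensional programs. With equal thresholds, (3) corresponds to the family-wise separation rate of Fromont et al. (2016), who study it in Gaussian models with independent coordinates. Sharp boundaries for exact recovery are known for independent noise (Butucea et al., 2018). Gao and Stoev (2020) extend them to a large class of dependent noises, but under dependence their lower bound concerns thresholding procedures only. For correlated regressors, Gao and Aragam (2025) obtain minimax sample sizes over classes of sparse models. We know of no earlier result giving the exact worst-case loss of thresholding against all estimators, design by design.

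This article shows that, for $\alpha,\eta\le0.05$, the loss is exactly a factor two. The upper bound is non-asymptotic and coordinatewise. It holds even against estimators that know $\beta^*\ge0$ and make no correction for multiplicity. To show that it is sharp, we determine the asymptotically optimal thresholds for a one-parameter family of random designs, along which the loss takes every value in $(1,2]$.

Section 2 recalls the lasso-type estimators and treats the orthogonal case. Section 3 gives the lower bound for a general design, and section 4 constructs the extremal designs. Section 5 compares the results with other thresholds. Proofs are in the appendix.

## 2 Lasso-type estimators and the orthogonal case

Let $\hat\beta=\beta^*+Z$ be the maximum likelihood estimator, so that $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma=(X^T\Gamma^{-1}X)^{-1}$. Put $s_i=\Sigma_{ii}^{1/2}$. We write $\varphi$, $\Phi$ and $z_u$ for the standard Gaussian density, distribution function and $u$ quantile, and $\bar\Phi=1-\Phi$. Inequalities between vectors are coordinatewise.

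Let $\omega$ collect the residual $Y-X\hat\beta$ and any auxiliary randomisation. It is independent of $\hat\beta$, and its law does not depend on $\beta^*$. Every estimator is a function of $(\hat\beta,\omega)$.

For $\delta\in(0,\infty)^p$, let $\lambda_\alpha(\delta)$ be the $1-\alpha$ quantile of $\max_i\delta_i|Z_i|$. By Lemma 1 and equation (10) of TSC, the lasso applied after their transformation $V_\delta$ has support

$$\hat{\mathcal A}_\delta=\{i\mid\delta_i|\hat\beta_i|>\lambda_\alpha(\delta)\}.$$

TSC derive its thresholds from a Bonferroni bound. We use a second quantile instead.

**Proposition 1** *The estimator $\hat{\mathcal A}_\delta$ is $c(\delta)$-valid, where $c_i(\delta)=(\lambda_\alpha(\delta)+\lambda_\eta(\delta))/\delta_i$.*

For $q\in(0,\infty]$, we measure the loss of this family by

$$R_q=\frac{\inf\{\|c\|_q\mid\text{some }\hat{\mathcal A}_\delta\text{ is }c\text{-valid}\}}{\inf\{\|c\|_q\mid\text{some estimator is }c\text{-valid}\}}.$$

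The next proposition is a version of the known results for independent noise cited above. We include it for comparison.

**Proposition 2** *Let $\Sigma=Id_p$, and fix $q$ and $\alpha,\eta>0$ with $\alpha+\eta<1$. As $p\to\infty$, the best common threshold is $(2+o(1))\sqrt{2\log p}$, and $R_q\to1$.*

## 3 General case

We now allow any $X$ and $\Gamma$, and we weaken the requirements on the competitor. An estimator is *weakly $c$-valid* if, for every $\beta^*\in[0,\infty)^p$, it satisfies (3) and

$$\mathbb P(i\in\hat{\mathcal A})\le\alpha\quad\text{for each }i\notin\mathcal A.$$

Validity implies weak validity. Nonnegative parameters arise in the metabolomic application of TSC, where the coefficients are proportions.

**Theorem 1** *Let $\alpha,\eta\in(0,0.05]$. If some estimator is weakly $c$-valid, then*

$$\mathbb P(\forall i,\ |Z_i|\le c_i)\ge1-\min(\alpha,\eta).\tag{4}$$

*Consequently, the lasso-type estimator with weights $\delta_i=1/c_i$ is $2c$-valid.*

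Thus the thresholds of any selection rule are the half-widths of simultaneous confidence intervals around $\hat\beta$, although the rule itself only compares each coefficient with zero.

The proof reads $\hat\beta=c-Z-Z'$ in two ways, where $Z'$ is an independent copy of $Z$. If $Z'$ is the noise, the parameter is $c-Z$. By Gaussian isoperimetry, it is often close to a parameter with a null coordinate $J$, and the estimator must then often omit $J$. If $Z$ is the noise, the parameter is $c-Z'$. Its coordinate $J$ exceeds $c_J$ half of the time, and the estimator must then select $J$. The following lemma quantifies the conflict.

**Lemma 1** *Let $\alpha,\eta\in(0,1)$ and $r\ge0$. Define $t$ by $\mathbb P(Z\le c+rs)=\Phi(t)$, and let $N\sim\mathcal N(0,1)$. If some estimator is weakly $c$-valid, then*

$$\mathbb E\big[\Phi(z_{1-\alpha}-|N-t|)-\bar\Phi(r)\big]_+\le\eta+\bar\Phi(t).\tag{5}$$

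*If it is $c$-valid, the term $\bar\Phi(t)$ can be omitted.*

Neither $p$ nor $\Sigma$ appears in (5), except through $t$.

The weights in Theorem 1 depend on the competitor. Once a norm is fixed, they can be chosen by optimisation instead. For the $L^1$ norm, which TSC recommend, their own choice works when $\alpha\le\eta$.

**Proposition 3** *Let $\alpha,\eta\in(0,0.05]$. Then $R_q\le2$ for every design and every $q$. If moreover $\alpha\le\eta$ and $\delta^*$ is the weight vector that TSC select for the $L^1$ norm, then $\|c(\delta^*)\|_1\le2\|c\|_1$ whenever some estimator is weakly $c$-valid.*

At larger error levels, the factor two persists up to a bounded number of standard errors.

**Proposition 4** *Let $\alpha,\eta\in(0,1/3]$ and $c'=c+(2+z_{1-\min(\alpha,\eta)/2})s$. If some estimator is $c$-valid, then the lasso-type estimator with weights $1/c_i'$ is $2c'$-valid.*

## 4 Designs with a factor structure

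One half of the threshold $2\sqrt{2\log p}$ protects the null coefficients from the noise, and the other half protects the active ones. We now give designs for which the first half can be reduced or removed.

Fix $a>0$, and put $L=\log p$, $d=\lceil L^4\rceil$ and $\sigma=p^{-a}$. Let $H$ be a $p\times d$ matrix with independent rows $h_i\sim\mathcal N(0,Id_d/d)$. Take $n=p+d$ and

$$\Sigma=HH^T+\sigma^2Id_p,\qquad X=\begin{pmatrix}\Sigma^{-1/2}\\0\end{pmatrix},\qquad\Gamma=Id_n.\tag{6}$$

The design is drawn once and is known to the statistician. We may write

$$\hat\beta=\beta^*+Hg+\sigma\xi,$$

with $g$ and $\xi$ independent standard Gaussian vectors. The last $d$ coordinates of $Y$ form a further independent standard Gaussian vector $g'$.

A *ranking estimator* is one of the form $\{i\mid\psi_i(\hat\beta_i,\omega)>\hat\lambda\}$, where the real scores $\psi_i$ are arbitrary measurable functions and $\hat\lambda$ may depend on all the data. Every linear unbiased estimator equals $\hat\beta$ plus a function of the residual. The class therefore contains the lasso and adaptive lasso of TSC, for every orthogonalising transformation and every data-driven tuning parameter. It also contains the usual step-down and step-up procedures.

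**Theorem 2** *Fix $a>0$, $\alpha,\eta\in(0,0.05]$ and $\gamma\in(0,1)$, and set $\kappa(a)=1+\sqrt{(1-a)_+}$. With probability tending to one as $p\to\infty$, the design (6) has the following properties.*

*1) Some estimator is $c$-valid with all $c_i=(1+\gamma)\kappa(a)\sqrt{2L}$.*

*2) If an estimator is $c$-valid, then $c_i\ge(1-\gamma)\kappa(a)\sqrt{2L}$ for at least $(1-\gamma)p$ indices.*

*3) If a ranking estimator is $c$-valid, then $c_i\ge2(1-\gamma)\sqrt{2L}$ for at least $(1-\gamma)p$ indices.*

**Proposition 5** *Fix $\alpha,\eta\in(0,0.05]$ and $q\in(0,\infty]$. For the design (6), $R_q\to2/\kappa(a)$ in probability. In particular, the supremum of $R_q$ over all designs equals $2$.*

The estimator in part 1 rests on two lemmas. Set

$$k=\lceil L^{1/10}\rceil,\qquad\rho=\sigma L,\qquad m_0=5kp(2\rho\sqrt d)^{1-1/k},\qquad M=4k+8m_0+200kdL^2.$$

Since $k\to\infty$, we have $M=p^{(1-a)_++o(1)}$. Given $w\in\mathbb R^p$, call a point $u\in\mathbb R^d$ *rich* if $|\langle h_i,u\rangle+w_i|\le\rho$ for more than $M$ indices $i$.

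**Lemma 2** *With probability tending to one, $H$ has rank $d$ and the following hold.*

*(a) Every entry of $HH^T-Id_p$ is at most $\mu=5\sqrt{L/d}$ in absolute value.*

*(b) For every $w\in\mathbb R^p$, there is a family $\mathcal F(w)$ of at most $p^k$ affine subspaces of $\mathbb R^d$, each of dimension less than $k$, such that every rich point is within distance $1$ of one of them.*

Part (b) is an approximate analogue of the incidence counts for hyperplanes with generic normals (Whiteley, 1989). It yields a dichotomy. If there are at most $M$ null coefficients, a correction for $M$ tests suffices, in the spirit of Shaffer (1986). If there are more, the unknown factor part of $\beta^*$ lies near one of a short list of subspaces, and the null coefficients can be roughly located in advance.

The estimator is built in three steps.

**Step 1.** Compute $T=(H^TH)^{-1}H^T\hat\beta$. Round $\hat\beta-HT$ to a nearest point $W$ of $\rho\mathbb Z^p$, and put $f(u)=Hu+W$. Following the Gaussian splitting device of Rasines and Young (2023), form

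$$T_1=T-\sqrt k\,g',\qquad T_2=T+g'/\sqrt k.$$

**Step 2.** If $\mathcal F(W)$ is not empty, let $\hat u$ be a point of its union closest to $T_1$. Accept it if $\|T_1-\hat u\|\le\sqrt{1+k}\,(\sqrt d+k+1)$. With $\Delta=\sqrt L/k$, put $B=\{i\mid|f_i(\hat u)|\le\Delta+\rho\}$ if a point is accepted, and $B=\emptyset$ otherwise.

**Step 3.** With

$$\ell_1=(1+1/k)\sqrt{2L}+\Delta+\rho,\qquad\ell_0=(1+1/k)\sqrt{2\log M}+\Delta+\rho,$$

return

$$\hat{\mathcal A}^\star=\{i\in B\mid|f_i(T_2)|>\ell_1\}\cup\{i\notin B\mid|f_i(T_2)|>\ell_0\}.$$

Because $W$ takes countably many values, we can fix an ordered family $\mathcal F(w)$ for each of them and break ties in that order. The estimator is then measurable.

**Lemma 3** *Uniformly over $\beta^*\in\mathbb R^p$ and over the matrices $H$ that satisfy the conclusions of Lemma 2,*

$$\mathbb P\big(\{i\mid|\beta_i^*|>\ell_0+\ell_1\}\subset\hat{\mathcal A}^\star\subset\mathcal A\big)\longrightarrow1.$$

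## 5 Comparison with other detection thresholds

In this section, $\alpha,\eta\in(0,0.05]$ are fixed.

### 5.1 Comparison with the Bonferroni thresholds

The thresholds stated by TSC are $c_i^B(\delta)=\lambda_\alpha(\delta)/\delta_i+s_iz_{1-\eta/p}$. If some estimator is $c$-valid and $\delta_i=1/c_i$, then (4) gives $\lambda_\alpha(\delta)\le1$ and $c_i\ge z_{0.975}s_i$. Hence

$$c_i^B(\delta)\le(1+z_{1-\eta/p}/z_{0.975})\,c_i.$$

A loss of order $\sqrt{\log p}$ does occur. As $\Sigma$ approaches the matrix of ones, the thresholds of Proposition 1 with equal weights tend to $z_{1-\alpha/2}+z_{1-\eta/2}$, while $c_i^B(\delta)\ge s_iz_{1-\eta/p}$ for every $\delta$. So the stated thresholds can be improved by an unbounded factor, but the family of estimators by a factor two only.

### 5.2 Comparison with uncorrected tests

If $c$ satisfies (4), the estimator $\{i\mid|\hat\beta_i|>z_{1-\alpha/2}s_i\}$ is weakly $(c+z_{1-\alpha/2}s)$-valid. Theorem 1 therefore characterises the weakly attainable thresholds of every design, up to $z_{1-\alpha/2}$ standard errors. Family-wise control at most doubles them. Asymptotically, it doubles the common threshold when $\Sigma=Id_p$, and it costs nothing to first order for the design (6) with $a\ge1$.

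### 5.3 Comparison with sparse recovery

For $a<1$, the value $\kappa(a)\sqrt{2\log p}$ is also the exact recovery boundary for $p^{1-a}$ signals in independent noise (Butucea et al., 2018; Gao and Stoev, 2020). Theorem 2 assumes no sparsity. Here $p^{1-a}$ counts the *null* coefficients that the design can keep hidden. The correlations in (6) tend uniformly to zero, so vanishing correlations do not suffice to extend the boundary of Proposition 2 from ranking estimators to all estimators.

## 6 Conclusions

With known covariance and error levels at most $0.05$, no estimator can divide the best simultaneous detection thresholds of the lasso-type family by more than two. The constant is sharp.

The lower bound uses the simultaneous guarantee (3) for all nonnegative parameters. It does not cover power measured one coordinate at a time, or parameter sets restricted by sparsity or a beta-min condition. The sharpness result is asymptotic, its designs are ill-conditioned, and we do not claim that $\hat{\mathcal A}^\star$ can be computed efficiently.

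## 7 Appendix

Throughout, $L=\log p$, and $C$ denotes an absolute constant that may change from line to line.

**Proof (Proposition 1)** If $\max_i\delta_i|Z_i|\le\lambda_\alpha(\delta)$, no null coefficient is selected. If $\max_i\delta_i|Z_i|\le\lambda_\eta(\delta)$, then $|\beta_i^*|>c_i(\delta)$ implies $\delta_i|\hat\beta_i|>\lambda_\alpha(\delta)$. □

**Proof (Proposition 2)** With equal weights, a union bound gives $c_i(\delta)\le(2+o(1))\sqrt{2L}$.

Conversely, fix $\gamma\in(0,1)$ and put $\nu=2(1-\gamma)\sqrt{2L}$. Suppose that $I=\{i\mid c_i<\nu\}$ has more than $\gamma p$ elements. Draw $\beta_i^*$ independently and uniformly from $\{0,\nu\}$ for $i\in I$, and set the other coefficients to zero. A $c$-valid estimator recovers $\mathcal A$ with probability at least $1-\alpha-\eta$. The Bayes rule thresholds at $\nu/2$ and succeeds with probability

$$\Phi(\nu/2)^{|I|}\le\exp(-\gamma p\bar\Phi(\nu/2))\to0.$$

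Hence, for large $p$, at least $(1-\gamma)p$ thresholds are at least $\nu$. Letting $\gamma\to0$ gives both claims. □

We use the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978) in the following form.

**Lemma A** *Measure distances with $\|x\|_\Sigma=(x^T\Sigma^{-1}x)^{1/2}$. If $K$ is a Borel set with $\mathbb P(Z\in K)=\Phi(t)$, then $\mathbb P(\operatorname{dist}(Z,K)\le u)\ge\Phi(t+u)$ for all $u\ge0$.*

**Proof (Lemma 1)** Write the estimator as $\hat{\mathcal A}(\hat\beta,\omega)$. Put $z=z_{1-\alpha}$, $b=c+rs$ and $K=\{x\mid x\le b\}$. The boundary of $K$ is the union of the closed convex sets $K_i=\{x\in K\mid x_i=b_i\}$. For the norm $\|\cdot\|_\Sigma$, define:

- $D(x)$, the distance from $x$ to $\partial K$;
- $J(x)$, the smallest index with $\operatorname{dist}(x,K_{J(x)})=D(x)$;
- $\pi(x)$, the projection of $x$ onto $K_{J(x)}$.

Take $Z,Z',\omega$ independent, with $Z'$ distributed as $Z$. Set $J=J(Z)$ and

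$$E=\{J\notin\hat{\mathcal A}(b-Z-Z',\omega)\}\cap\{Z'_J<rs_J\}.$$

*Conditioning on $Z'$.* The data then follow the model with parameter $b-Z'$. On $E$, coordinate $J$ of this parameter exceeds $c_J$ and is not selected, so the event in (3) fails. The dependence of $J$ on the noise is harmless, because (3) is simultaneous. For a valid estimator, $\mathbb P(E)\le\eta$. For a weakly valid one, the conditional bound applies when $Z'\in K$, and so $\mathbb P(E)\le\eta+\bar\Phi(t)$.

*Conditioning on $Z=x$.* The data now follow the model with parameter $b-x$. The vector $b-\pi(x)$ is nonnegative and its coordinate $J(x)$ vanishes. Under that parameter, $J(x)$ is selected with probability at most $\alpha$. The two parameters are at distance $D(x)$. By the Neyman–Pearson lemma, $J(x)$ is omitted under $b-x$ with probability at least $\Phi(z-D(x))$. Since $\mathbb P(Z'_{J(x)}\ge rs_{J(x)})=\bar\Phi(r)$,

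$$\mathbb P(E\mid Z=x)\ge[\Phi(z-D(x))-\bar\Phi(r)]_+.\tag{7}$$

*The law of $D(Z)$.* A point within distance $u$ of both $K$ and its complement is within distance $u$ of $\partial K$. Applying Lemma A to both sets gives

$$\mathbb P(D(Z)\le u)\ge\Phi(t+u)+\Phi(u-t)-1=\mathbb P(|N-t|\le u).$$

Thus $D(Z)$ is stochastically smaller than $|N-t|$. The right-hand side of (7) is nonincreasing in $D(x)$, so integrating it proves the lemma. □

**Proof (Theorem 1)** Put $m=\min(\alpha,\eta)$, $t=z_{1-m/2}$ and $z=z_{1-\alpha}$. By symmetry of $Z$, (4) follows from $\mathbb P(Z\le c)\ge\Phi(t)$. Suppose that this inequality fails. Enlarging $c$ preserves weak validity, so by continuity we may assume that $\mathbb P(Z\le c)=\Phi(t)$.

Apply Lemma 1 with $r=0$. If $N'$ is an independent copy of $N$, the left-hand side of (5) is $\frac12\mathbb P(|N'|+|N-t|\le z)$. This event says that both $N+N'$ and $N-N'$ lie in $[t-z,t+z]$. These two variables are independent, so

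$$\Psi(t,z):=\frac12\left[\Phi\Big(\frac{t+z}{\sqrt2}\Big)-\Phi\Big(\frac{t-z}{\sqrt2}\Big)\right]^2\le\eta+\frac m2.\tag{8}$$

We show that (8) is false. Let $t_0=z_{0.975}$ and $z_0=z_{0.95}$, so that $t\ge t_0$ and $z\ge z_0$. We have $(t_0+z_0)/\sqrt2>2.54$ and $(t_0-z_0)/\sqrt2<0.223$. Hence

$$\Psi(t_0,z_0)>\tfrac12(0.99-0.59)^2=0.08.$$

The hazard rate $\chi=\varphi/\bar\Phi$ is increasing, and $x\le\chi(x)\le x+1$ for $x\ge0$ (the upper bound follows from Birnbaum, 1942).

*Case $\alpha\le\eta$.* Here $\int_z^t\chi=\log2=\int_{z_0}^{t_0}\chi$, so $t-z\le t_0-z_0$. Also $t+z\ge t_0+z_0$. Therefore $\Psi(t,z)>0.08$, whereas $\eta+m/2\le0.075$.

*Case $\eta<\alpha$.* Here $\eta+m/2=3\bar\Phi(t)$ and $\Psi(t,z)\ge\Psi(t,z_0)$. With $u=(t-z_0)/\sqrt2\ge0$,

$$\frac{\Psi(t,z_0)}{\bar\Phi(t)}=\frac{\bar\Phi(u)^2}{2\bar\Phi(t)}\left(1-\frac{\bar\Phi(u+\sqrt2z_0)}{\bar\Phi(u)}\right)^2.$$

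The logarithmic derivative in $t$ of the first factor is $\chi(t)-\sqrt2\chi(u)\ge z_0-\sqrt2>0$. The second factor increases because $\chi$ does. The ratio is thus at least its value at $t_0$, which exceeds $0.08/0.025>3$.

Both cases contradict (8), which proves (4). For $\delta_i=1/c_i$, (4) gives $\lambda_\alpha(\delta)\le1$ and $\lambda_\eta(\delta)\le1$. Proposition 1 concludes the proof. □

**Proof (Proposition 3)** The bound on $R_q$ is immediate from Theorem 1. The second term of $c_i^B(\delta)$ does not depend on $\delta$, so $\delta^*$ minimises $\sum_i\lambda_\alpha(\delta)/\delta_i$. By (4), this minimum is at most $\|c\|_1$. If $\alpha\le\eta$, then $c_i(\delta^*)\le2\lambda_\alpha(\delta^*)/\delta_i^*$, and the claim follows by summation. □

**Proof (Proposition 4)** If $\mathbb P(Z\le c)<1/2$, choose $r>0$ with $\mathbb P(Z\le c+rs)=1/2$. Put $z=z_{1-\alpha}>0.43$. The independence of $N'+N$ and $N'-N$ gives

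$$\mathbb E\,\Phi(z-|N|)=\Phi(z/\sqrt2)^2>0.37.$$

Lemma 1 then yields $\bar\Phi(r)>0.37-1/3>\bar\Phi(2)$, so $r<2$. In all cases, $\mathbb P(Z\le c+2s)\ge1/2$.

Since $|x_i|\le s_i\|x\|_\Sigma$, Lemma A gives $\mathbb P(Z\le c')\ge1-\min(\alpha,\eta)/2$. Thus $c'$ satisfies (4), and we conclude as in Theorem 1. □

In the remaining proofs, $p$ is sufficiently large. The next lemma is the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1), combined with $\sqrt{xy}\le(x+y)/2$.

**Lemma B** *Let $h_1,\dots,h_p$ be i.i.d. Let $\mathcal G$ be a class of sets that cuts out at most $S$ subsets from any $2p$ points, and let $y>0$. With probability at least $1-4Se^{-y/4}$, every $G\in\mathcal G$ satisfies*

$$\#\{i\mid h_i\in G\}\le2p\,\mathbb P(h_1\in G)+y.$$

**Proof (Lemma 2)** The rank is $d$ almost surely. By standard Chernoff bounds, each entry of $HH^T-Id_p$ exceeds $\mu$ in absolute value with probability at most $2e^{-d\mu^2/8}=2p^{-25/8}$. A union bound gives (a).

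For (b), call a sequence $u=(u_1,\dots,u_N)$ in $\mathbb R^d$ *spread* if each term is at distance at least $1$ from the affine hull of every nonempty set of at most $k-1$ earlier terms. Subsequences of a spread sequence are spread.

*A uniform count.* For any sequence $u$, let $G(u)$ be the set of $x\in\mathbb R^d$ for which there are $j_1<\dots<j_k$ with

$$|\langle x,u_{j_l}-u_{j_1}\rangle|\le2\rho,\qquad l=2,\dots,k.$$

If $u$ is spread, each variable $\langle h_1,u_{j_l}-u_{j_1}\rangle$ is Gaussian with conditional variance at least $1/d$ given the preceding ones. Therefore $\mathbb P(h_1\in G(u))\le N^k(2\rho\sqrt d)^{k-1}$.

Fix $N\le p$ and $2p$ points of $\mathbb R^d$. Their membership in $G(u)$ is determined by at most $2pN^2$ affine inequalities in $u\in\mathbb R^{dN}$. These have at most $(2pN^2+1)^{dN}\le p^{4dN}$ truth patterns. Apply Lemma B with $y=20dNL$, and sum the failure probabilities $4p^{-dN}$ over $N$. With probability tending to one, every spread sequence of length $N\le p$ satisfies

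$$\#\{i\mid h_i\in G(u)\}\le2pN^k(2\rho\sqrt d)^{k-1}+20dNL.\tag{9}$$

*No spread sequence consists of $p$ rich points.* Assume (9), fix $w$, and suppose that such a sequence exists. Say that $i$ *meets* $u_j$ if $|\langle h_i,u_j\rangle+w_i|\le\rho$, and let $n_i$ be the number of terms that $i$ meets. Then $\sum_in_i>pM$.

We use random sampling as in Clarkson and Shor (1989). For an integer $m\in[4k,p]$, draw a uniform subsequence $u'$ of length $N=\lceil4kp/m\rceil\le\min(p,5kp/m)$. If $n_i\ge m$, the number of sampled terms met by $i$ is hypergeometric, with mean at least $4k$ and variance at most its mean. By Chebyshev's inequality, it is at least $k$ with probability at least $1/2$, and in that case $h_i\in G(u')$. Taking expectations in (9) gives

$$\#\{i\mid n_i\ge m\}\le4p(m_0/m)^k+200kdLp/m.$$

The left-hand side is also at most $p$, and $k\ge2$. Summing over $m$,

$$\sum_in_i\le4kp+4p\int_0^\infty\min\{1,(m_0/x)^2\}\,dx+200kdL^2p=pM.$$

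This is a contradiction.

*Conclusion.* Extend a spread sequence of rich points until no rich point can be appended. It has fewer than $p$ terms. Let $\mathcal F(w)$ consist of the affine hulls of its nonempty subsets of size at most $k-1$. This family has the required properties. □

**Proof (Lemma 3)** Put $\theta=(H^TH)^{-1}H^T(\beta^*+\sigma\xi)$. Then $T=\theta+g$, and both $\theta$ and $W$ are functions of $\xi$. With probability tending to one, $\|\sigma\xi\|_\infty\le\rho/2$, which implies

$$\|f(\theta)-\beta^*\|_\infty\le\rho.\tag{10}$$

We condition on such a $\xi$. The vectors $T_1$ and $T_2$ are then independent and Gaussian, with mean $\theta$ and covariances $(1+k)Id_d$ and $(1+1/k)Id_d$. Define

$$S=\{i\notin B\mid\beta_i^*=0\}\cup\{i\in B\mid|\beta_i^*|>\ell_0+\ell_1\}.$$

We first show that $|S|\le M$ with probability tending to one.

Write $T_1=\theta+\sqrt{1+k}\,G$. For $F\in\mathcal F(W)$, the linear span of $F-\theta$ has dimension at most $k$. By Gaussian concentration, the following two events hold with probability tending to one:

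- $|\,\|G\|-\sqrt d\,|\le k$;
- the projection of $G$ on each of these spans has norm at most $3\sqrt{kL}$ (this fails with probability at most $p^ke^{-2kL}$).

We work on their intersection.

*Suppose that no point is accepted.* If $\theta$ were rich, $T_1$ would be within $\sqrt{1+k}\,(\sqrt d+k)+1$ of some $F\in\mathcal F(W)$, and $\hat u$ would be accepted. So $\theta$ is not rich. By (10), there are at most $M$ null coefficients. Since $B=\emptyset$, we get $|S|\le M$.

*Suppose that $\hat u$ is accepted.* For $v=(\hat u-\theta)/\sqrt{1+k}$,

$$\|v\|^2-6\sqrt{kL}\,\|v\|\le\|G-v\|^2-\|G\|^2\le(2\sqrt d+1)(2k+1).$$

As $L\le\sqrt d$, this gives $\|\hat u-\theta\|^2\le Ck^2\sqrt d$. By (10) and the definition of $B$, every $i\in S$ satisfies

$$|\langle h_i,\hat u-\theta\rangle|=|f_i(\hat u)-f_i(\theta)|\ge\Delta.$$

Sum these inequalities with the appropriate signs. The Cauchy–Schwarz inequality and Lemma 2(a) give

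$$|S|^2\Delta^2\le Ck^2\sqrt d\,(|S|+\mu|S|^2).$$

If $S$ is not empty, it follows that

$$\frac1{|S|}\ge\frac1{\sqrt d}\left(\frac L{Ck^4}-5\sqrt L\right)\ge\frac1{\sqrt d},$$

because $L/k^4$ is of order $L^{3/5}$. Hence $|S|\le\sqrt d\le M$.

*The final thresholding.* The set $S$ is independent of $T_2$. Each $f_i(T_2)-f_i(\theta)$ is centred Gaussian with standard deviation at most $1+1/k$. Take one union bound over all indices and one over $S$. By (10), when $|S|\le M$ we have, with probability at least $1-4e^{-\Delta^2/8}$,

$$|f_i(T_2)-\beta_i^*|\le\ell_1\ \text{ for all }i,\qquad|f_i(T_2)-\beta_i^*|\le\ell_0\ \text{ for all }i\in S.$$

On this event, a null index has $|f_i(T_2)|\le\ell_1$ if it lies in $B$, and $|f_i(T_2)|\le\ell_0$ otherwise. It is not selected. An index with $|\beta_i^*|>\ell_0+\ell_1$ has $|f_i(T_2)|>\ell_1$ if it lies in $B$, and $|f_i(T_2)|>\ell_0$ otherwise. It is selected. None of the probability bounds depends on $\beta^*$ or $H$. □

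The lower bounds in Theorem 2 use a second moment estimate.

**Lemma C** *Let $\zeta$ be a centred Gaussian vector whose covariance differs from $Id_p$ by at most $6L^{-3/2}$ in each entry. Let $E_i\subset[-2\sqrt L,2\sqrt L]$ be Borel sets with $\Lambda=\sum_i\int_{E_i}\varphi>0$. Then*

$$\mathbb P\big(\#\{i\mid\zeta_i\in E_i\}<\Lambda/2\big)\le C(\Lambda^{-1}+L^{-1/2}).$$

**Proof** On the given range, the one- and two-dimensional marginal densities of $\zeta$ equal the standard ones times $1+O(L^{-1/2})$. The count therefore has mean $\Lambda(1+O(L^{-1/2}))$ and variance at most $C(\Lambda+\Lambda^2L^{-1/2})$. Chebyshev's inequality gives the result. □

**Proof (Theorem 2)** Fix $H$ satisfying the conclusions of Lemma 2. Lemma C applies both to $Z$ and to $HG$ with $G\sim\mathcal N(0,Id_d)$. All limits below are uniform in $H$ and in the estimator.

*Part 1.* This follows from Lemma 3, since $\ell_0+\ell_1=(\kappa(a)+o(1))\sqrt{2L}$.

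*Part 2.* Put $\nu=(1-\gamma)\kappa(a)\sqrt{2L}$, and suppose that $I=\{i\mid c_i<\nu\}$ has more than $\gamma p$ elements.

If $a\ge1$, apply Lemma C to $Z$, with $E_i=[\nu,\nu+1]$ for $i\in I$ and $E_i=\emptyset$ otherwise. Then $\Lambda\to\infty$, so the probability in (4) tends to zero. This contradicts Theorem 1.

Now let $a<1$ and $x=(1-\gamma)\sqrt{2(1-a)L}$. We build a prior with exact zeros on the lattice $\mathbb L=(\sigma/\sqrt L)\mathbb Z$. The noise hides the lattice, by the smoothing phenomenon of Micciancio and Regev (2007).

Let $\varphi_\varsigma$ be the $\mathcal N(0,\varsigma^2)$ density, and let $\mathcal D(m,\varsigma)$ be the law on $\mathbb L$ with masses proportional to $\varphi_\varsigma(y-m)$. For $\varsigma\ge\sigma/\sqrt2$, Poisson summation gives, uniformly in $m$,

$$\frac\sigma{\sqrt L}\sum_{y\in\mathbb L}\varphi_\varsigma(y-m)=\sum_{j\in\mathbb Z}e^{-2\pi^2j^2\varsigma^2L/\sigma^2}\cos\frac{2\pi jm\sqrt L}\sigma=1+O(p^{-9}).\tag{11}$$

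Draw $\theta\sim\mathcal N(0,\sqrt L\,Id_d)$ and put $b_i=x+\langle h_i,\theta\rangle$. Given $\theta$, draw the $\beta_i^*\sim\mathcal D(b_i,\sigma)$ independently. With $V=\beta^*+\sigma\xi-b$ and $U=\theta+g$,

$$\hat\beta_i=x+\langle h_i,U\rangle+V_i.$$

Given $(\theta,g)$, the pairs $(\beta_i^*,V_i)$ are independent, with density at $(y,v)$ proportional to

$$\varphi_\sigma(y-b_i)\,\varphi_\sigma(v-y+b_i)=\varphi_{\sqrt2\sigma}(v)\,\varphi_{\sigma/\sqrt2}(y-b_i-v/2).$$

By (11), the joint law is within total variation distance $O(p^{-8})$ of the following law $Q$. Under $Q$, the vector $V\sim\mathcal N(0,2\sigma^2Id_p)$ is independent of $(\theta,g,\omega)$, and the $\beta_i^*$ are conditionally independent with laws $\mathcal D(b_i+V_i/2,\sigma/\sqrt2)$. We work under $Q$.

Put $\tau=\sqrt L/(1+\sqrt L)$. Then $\theta=\tau U+\sqrt\tau\,G$, where $G$ is standard Gaussian and independent of $(U,V,\omega)$. The conditional law of $\beta_i^*$ has centre

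$$m_i+\sqrt\tau\langle h_i,G\rangle,\qquad\text{where }m_i=x+\tau\langle h_i,U\rangle+V_i/2.$$

Since $\mathbb E(m_i-x)^2\le C\sqrt L$, Markov's inequality shows that, with probability tending to one, at least half of the indices in $I$ satisfy $|m_i-x|\le L^{1/3}$. The estimator is a function of $(U,V,\omega)$. We can therefore choose, as a function of these variables, a set $I'$ of at least $\gamma p/4$ such indices that are either all selected or all omitted.

Condition on $(U,V,\omega)$, and apply Lemma C twice to $HG$.

- A centre lies in $[-\sigma,\sigma]$ when $\langle h_i,G\rangle$ falls in an interval of length $2\sigma/\sqrt\tau$ located at $-(1+o(1))x$. Over $I'$, this gives $\Lambda=p^{(1-a)(1-(1-\gamma)^2)+o(1)}$.
- A centre lies in $[\nu+1,\nu+2]$ when $\langle h_i,G\rangle$ falls in an interval of length $1/\sqrt\tau$ located at $(1-\gamma+o(1))\sqrt{2L}$. Over $I'$, this gives $\Lambda=p^{1-(1-\gamma)^2+o(1)}$.

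With probability tending to one, the number of centres of each kind is at least a fixed positive power of $p$. Condition also on $G$. By (11), each lattice point within $\sigma$ of the centre has mass at least $1/(5\sqrt L)$. By conditional independence, with probability tending to one, $I'$ contains both a null coefficient and a coefficient larger than $\nu$.

One of these two is misclassified. So the prior probability that the event in (2) or the event in (3) fails tends to one. Validity bounds it by $\alpha+\eta$, a contradiction.

*Part 3.* Put $\nu=2(1-\gamma)\sqrt{2L}$, and suppose that $I=\{i\mid c_i<\nu\}$ has more than $\gamma p$ elements. Use the prior from the proof of Proposition 2, and condition on $\omega$. Let $\lambda_i$ be a median of $\psi_i(y,\omega)$ for $y$ uniform on $\mathcal J=[\nu/2,\nu/2+1]$. Let $\lambda_0$ be a median of $(\lambda_i)_{i\in I}$.

With probability tending to one, $I$ contains at least $|I|/5$ null indices with $\lambda_i\ge\lambda_0$, and at least $|I|/5$ active indices with $\lambda_i\le\lambda_0$. Condition on such a $\beta^*$. For the first group, take

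$$E_i=\{y\in\mathcal J\mid\psi_i(y,\omega)\ge\lambda_0\},$$

and for the second,

$$E_i=\{y\in\mathcal J\mid\psi_i(y,\omega)\le\lambda_0\}-\nu.$$

Each set has Lebesgue measure at least $1/2$, so $\Lambda=p^{1-(1-\gamma)^2+o(1)}$ for each group. By Lemma C applied to $Z$, with probability tending to one, some null index has score at least $\lambda_0$ and some active index has score at most $\lambda_0$. No value of $\hat\lambda$ classifies both correctly. This again contradicts validity. □

**Proof (Proposition 5)** By Lemma 2(a), $\max_is_i\to1$. With equal weights, a union bound then gives $c_i(\delta)\le(2+o(1))\sqrt{2L}$. Combine this with Theorem 2 and let $\gamma\to0$. After division by $p^{1/q}\sqrt{2L}$, the numerator of $R_q$ tends to $2$ and its denominator to $\kappa(a)$, in probability. Taking $a=1$ and using Proposition 3 gives the supremum. □

## References

Birnbaum, Z. W. (1942). An inequality for Mill's ratio. *Annals of Mathematical Statistics* 13, 245–246.

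Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30, 207–216.

Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

Butucea, C., M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov (2018). Variable selection with Hamming loss. *Annals of Statistics* 46(5), 1837–1875.

Clarkson, K. L. and P. W. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4, 387–421.

Fromont, M., M. Lerasle, and P. Reynaud-Bouret (2016). Family-wise separation rates for multiple testing. *Annals of Statistics* 44(6), 2533–2563.

Gao, M. and B. Aragam (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Gao, Z. and S. Stoev (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* 26(4), 2605–2638.

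Jia, J. and K. Rohe (2015). Preconditioning the lasso for sign consistency. *Electronic Journal of Statistics* 9, 1150–1172.

Lehmann, E. L., J. P. Romano, and J. P. Shaffer (2005). On optimality of stepdown and stepup multiple test procedures. *Annals of Statistics* 33(3), 1084–1108.

Meinshausen, N., M. H. Maathuis, and P. Bühlmann (2011). Asymptotic optimality of the Westfall–Young permutation procedure for multiple testing under dependence. *Annals of Statistics* 39(6), 3369–3391.

Micciancio, D. and O. Regev (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing* 37(1), 267–302.

Rasines, D. G. and G. A. Young (2023). Splitting strategies for post-selection inference. *Biometrika* 110(3), 597–614.

Rosset, S., R. Heller, A. Painsky, and E. Aharoni (2022). Optimal and maximin procedures for multiple testing problems. *Journal of the Royal Statistical Society, Series B* 84(4), 1105–1128.

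Shaffer, J. P. (1986). Modified sequentially rejective multiple test procedures. *Journal of the American Statistical Association* 81, 826–831.

Sudakov, V. N. and B. S. Tsirelson (1978). Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics* 9, 9–18.

Tardivel, P. J. C., R. Servien, and D. Concordet (preprint). Non-asymptotic active set properties of lasso-type estimators in small-dimension.

Tardivel, P. J. C., R. Servien, and D. Concordet (2021). Powerful multiple testing procedures derived from hyperrectangular confidence regions having a minimal volume. *Journal de la Société Française de Statistique* 162(1).

Whiteley, W. (1989). A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete & Computational Geometry* 4, 75–95.
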